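# The Genie Threshold Is the Computational Threshold of Verification-Based Recovery in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the largest signal density that any efficient verification-based (VB) algorithm can handle over a random biregular sensing graph. By a VB algorithm we mean any procedure that learns about the measurements through equality tests. Between tests it may perform unlimited computation, including Gaussian elimination. We assume variable degree at least 3, compression ratio at most 1/2, and continuous edge weights and signal amplitudes. We prove that the number of tests needed jumps from linear to exponential in the signal dimension $n$ exactly at the success threshold of the Genie, the peeling decoder that is told the support. Above this threshold, every algorithm with at most $2^{\epsilon n}$ tests fails with high probability, even if it may test polynomial equations of degree up to $\epsilon n$. The bound is unconditional. Over $(3,6)$ graphs, signals of density between 0.43 and 0.488 are thus determined by their measurements but require exponentially many tests. We also show that some restriction on the degrees is necessary.

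## I. Introduction

In compressed sensing, a sparse signal $v\in\mathbb R^n$ is encoded as $c=Gv\in\mathbb R^m$, where $m<n$. The decoder knows the *sensing matrix* $G$ and must reconstruct $v$ from $c$. The nonzero entries of $G$ define a bipartite *sensing graph*. For a given *compression ratio* $m/n$, one wants a decoder of low complexity that tolerates a large fraction $\alpha$ of nonzero elements.

*Verification-based* (VB) algorithms [1]–[3] run in linear time over sparse graphs and need no knowledge of the amplitude distribution. They rely on exact coincidences. If a measurement is zero, or two normalized measurements are equal, then certain signal elements are almost surely zero. Each such algorithm has a *success threshold*, the value of $\alpha$ up to which it succeeds as $n\to\infty$.

Eftekhari, Heidarzadeh, Banihashemi and Lambadaris [4] computed these thresholds for the node-based algorithms. Over $(3,6)$ graphs they report 0.1702 for the algorithm called LM and 0.2574 for the algorithm called SBB, which has one more verification rule. As a benchmark they use the *Genie*, which is told the support and repeatedly solves equations that have a single unknown. Its threshold is 0.4294. This raises the question of how far stronger verification rules can go.

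The Genie is a natural limit for rules that inspect a bounded part of the graph. There is no evident reason why it should limit other rules. It uses no Gaussian elimination, and over $(3,6)$ graphs the signal remains uniquely determined up to $\alpha\approx0.488$. A decoder could verify some zeros, eliminate variables across the whole graph, guess part of the support, and test nonlinear relations. On some graphs such a decoder does beat the Genie (Section V-C).

The goal of this work is to show that, for compression ratios at most $1/2$, these methods cannot raise the threshold. Below the Genie threshold, $O(n)$ equality tests suffice. Above it, exponentially many are necessary, however they are chosen. The first statement is essentially known from list decoding [5], [6]. The second is our main result. It gives an unconditional gap between identifiability and efficient verification, and it locates the start of the gap exactly.

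The proof has two parts. The first holds for every sensing matrix. It shows that exponentially many tests are needed if there is a set of zeros that can only be verified a linear number at a time. The second part constructs such a set from the subgraph on which the Genie gets stuck.

Our lower bound concerns equality tests. It does not cover decoders that compare magnitudes, such as $\ell_1$ minimization, and its proof does not cover unweighted graphs.

Section II describes the ensembles and earlier work. Section III defines general VB algorithms, states the main theorem and proves the bound for arbitrary matrices. Section IV applies this bound above the Genie threshold. Section V gives the recovery algorithms. The appendices contain the random graph estimates.

## II. Background

### A. Ensembles of Sensing Graphs and Inputs

We use the ensembles of [4]. The sensing graph is uniform among the simple bipartite graphs with a set $V$ of $n$ *variable nodes* of degree $d_v$ and a set $C$ of $m=nd_v/d_c$ *check nodes* of degree $d_c$. The degrees are fixed, and $3\le d_v<d_c$. In the proofs we write $l=d_v$ and $r=d_c$. The edges carry independent weights with distribution $f$, and these are the nonzero entries of $G$.

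Each variable node belongs to the *support* $K$ independently with probability $\alpha\in(0,1)$. The elements $v_j$, $j\in K$, are independent with distribution $g$, and the others are zero. Throughout, $f$ and $g$ are continuous, meaning that they have no atoms.

We write $N(S)$ for the set of neighbors of $S$, $G_j$ for column $j$, and $L_S$ for the span of the columns in $S\subseteq V$. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

In the *configuration model*, the $ln$ variable sockets are joined to the $rm$ check sockets by a uniform bijection. The result is simple with probability bounded away from zero, and is then uniform. Statements that hold whp in this model therefore hold whp in our ensemble.

**Fact 1.** A nonzero real polynomial, evaluated at independent continuous random variables, is almost surely nonzero.

This follows by induction on the number of variables. Applied to determinants, it shows that $G$ almost surely has the following property.

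**(P)** Every square submatrix whose rows can be matched to its columns along edges of the graph is nonsingular.

### B. Previous Work on VB Algorithms

Luby and Mitzenmacher [1] introduced verification decoding for codes over large alphabets. The algorithms of [2], [3] use related rules in compressed sensing. Shokrollahi and Wang [5], and Zhang and Pfister [6], showed that passing unbounded lists of candidate values attains the erasure threshold of the graph, which is the Genie threshold. Irregular graphs [7] and spatial coupling [8] improve the thresholds of particular rules. These works analyze specific decoders. We know of no earlier superpolynomial lower bound for all VB algorithms on the biregular ensemble.

For erasure decoding, where the unknown positions are given, Zhu [9] showed that redundant checks of weight up to a suitable multiple of $\log n$ do not change the peeling threshold. In that setting Gaussian elimination passes the threshold in polynomial time.

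The closest lower bound in a model like ours is due to Peikert [10]. He studied Reed–Solomon decoding in Shoup's generic group model [11], which permits linear operations and equality tests. Every parity check of a Reed–Solomon code has large weight, so a test is unlikely to avoid all the errors. A sparse matrix has many light checks, and a linear number of tests do pass. We handle these with a closure operation, in the spirit of the size–width relation for resolution [12].

### C. Known Properties of the Genie

A *stopping set* is a set of variable nodes to which no check node has exactly one edge. The Genie recovers all of $K$ except its largest stopping subset $K^*$, which we call the *core*.

On the infinite biregular tree, the Genie is described by erasure messages. A variable node sends an erasure along an edge if it lies in $K$ and all its other incoming messages are erasures. A check node sends an erasure if at least one of its other incoming messages is an erasure. Initially all check messages are erasures. In the limit of many iterations, the erasure probabilities $x$ and $y$ of variable and check messages form the largest solution of

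$$x=\alpha y^{l-1},\qquad y=1-(1-x)^{r-1}.\tag{1}$$

A node of the tree lies in the core exactly when it lies in $K$ and all its limiting incoming messages are erasures.

Define

$$\psi(s)=\frac{s}{(1-(1-s)^{r-1})^{l-1}},\qquad \rho(s)=\frac{(r-1)s(1-s)^{r-2}}{1-(1-s)^{r-1}}=\frac{r-1}{\sum_{p=0}^{r-2}(1-s)^{-p}}.$$

The *Genie threshold* is $\alpha_G=\min_{0<s\le1}\psi(s)$. Below it, $x=y=0$.

The function $\rho$ decreases strictly from 1 to 0, and $s\psi'(s)/\psi(s)=1-(l-1)\rho(s)$. Hence $\psi$ has a unique minimizer $x_G$, and

$$(l-1)\rho(x_G)=1.\tag{2}$$

For $\alpha>\alpha_G$ we have $x>x_G$, so that

$$\lambda:=(l-1)\rho(x)<1.\tag{3}$$

Moreover, $x\to x_G$ as $\alpha$ decreases to $\alpha_G$.

We use the following standard results [13], [14, Ch. 3], [15].

**Fact 2.**

(a) If a property of a node depends only on the graph and the support within a fixed distance, then the fraction of nodes with this property converges in probability to its probability on the tree.

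(b) If $\alpha>\alpha_G$, then $|K^*|/n\to\alpha y^l=xy$ in probability.

(c) There is $\delta_0>0$ such that whp the graph has no nonempty stopping set of size at most $\delta_0n$.

Finally, replace all weights by 1 and consider the columns in $K$ over $\mathbb F_2$. The *MAP threshold* $\alpha_M$ is the supremum of the densities for which their expected nullity is $o(n)$. For $(3,6)$ graphs, $\alpha_G\approx0.4294$ and $\alpha_M\approx0.4882$ [16].

## III. VB Recovery Algorithms as Decision Trees

### A. Definitions and Setup

A *test of degree $D$* asks whether $F(c)=0$, where $F$ is a real polynomial of degree at most $D$. The test *passes* if the answer is yes. Tests of degree 1 are called *linear*.

A *VB algorithm with $Q$ tests* is a binary decision tree of depth at most $Q$. Each inner node holds a test, and each leaf holds an estimate $\hat K$ of the support. The algorithm *succeeds* if $\hat K=K$. The tree may depend in any way on $G$, $\alpha$, $g$ and private randomness. We charge nothing for constructing it or for evaluating the polynomials.

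All algorithms in [1]–[8], applied to real signals, fit this definition with linear tests. Their messages and list entries are linear forms in $c$, and their decisions depend on which of these forms are equal or zero. An algorithm that outputs $v$ as a linear function of $c$ obtains $K$ with $n$ further tests. The definition also covers Gaussian elimination, information set decoding [17], and any adaptive combination of these methods.

By Fact 1, almost surely a test passes if and only if $F$ vanishes identically on $L_K$.

**Theorem 1.** *Let $d_v\ge3$ and $d_c\ge2d_v$.*

*(i) If $\alpha<\alpha_G$, some VB algorithm recovers $v$ whp using $O(n)$ linear tests and $O(n)$ arithmetic operations.*

*(ii) If $\alpha>\alpha_G$, there is $\epsilon=\epsilon(d_v,d_c,\alpha)>0$ such that every VB algorithm with at most $2^{\epsilon n}$ tests of degree at most $\epsilon n$ succeeds with probability $o(1)$. The bound is uniform over all such algorithms.*

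*(iii) If $\alpha<\alpha_M$, some VB algorithm succeeds whp using $m2^n$ linear tests.*

In particular, the number of tests needed is $2^{\Theta(n)}$ for $\alpha_G<\alpha<\alpha_M$. Part (ii) is proved in Section IV, and the other parts in Section V.

### B. A Lower Bound for Arbitrary Sensing Matrices

In this subsection $G$ is any fixed real matrix. A *certificate* for $K$ is a vector $u=G^{\mathsf T}a$ that vanishes on $K$. The linear test $a^{\mathsf T}c=0$ then passes, and it verifies as zero every $v_j$ with $u_j\ne0$.

Let $w$ be a positive integer. We call $K$ *$w$-blocked* if there is a set $Z\subseteq V\setminus K$ with $|Z|\ge w$ such that every certificate either vanishes on $Z$ or has at least $w$ nonzero entries in $Z$.

**Theorem 2.** *Every VB algorithm with $Q$ tests of degree $D\ge1$ satisfies*

$$\Pr[\hat K=K]\le\Pr[K\text{ is not }w\text{-blocked}]+(Q+1)\Pr[\mathrm{Bin}(w,\alpha)<D].$$

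*Proof.* We may fix the private randomness. Put $\beta=\Pr[\mathrm{Bin}(w,\alpha)<D]$.

*Step 1: Reveal all zeros that can be verified in small groups.* Call $R\subseteq V$ *closed* if no certificate has between 1 and $w-1$ nonzero entries outside $R$. Start from $R=\emptyset$. While such a certificate exists, add its support to $R$.

By induction, this process stays inside every closed set. It therefore ends at the smallest closed set, whatever the order of the steps. Denote this set by $R(K)$. It is disjoint from $K$. If $Z$ shows that $K$ is $w$-blocked, then $V\setminus Z$ is closed, so $R(K)$ is also disjoint from $Z$.

*Step 2: The remaining nodes are no more likely to be zero than before.* Condition on $R(K)=R$, and let $U=V\setminus R$. Suppose that $R(K)=R$ and $K\subseteq K'\subseteq U$. The certificates used to build $R$ are supported in $R$, so they are certificates for $K'$. Every certificate for $K'$ is one for $K$, so $R$ is closed for $K'$. Hence $R(K')=R$.

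Now examine nodes of $U$ one at a time, in any adaptive order, to see whether they lie in $K$. Adding an unexamined node to $K$ preserves both the conditioning and the earlier outcomes. It multiplies the probability of $K$ by $\alpha/(1-\alpha)$. Consequently,

$$\Pr[\text{the next node lies in }K\mid R(K)=R,\text{ earlier outcomes}]\ge\alpha.\tag{4}$$

*Step 3: A test that is not certain to pass is unlikely to pass.* Let $F$ have degree at most $D$ and not vanish identically on $L_U$. We claim that it vanishes on $L_K$ with conditional probability at most $\beta$.

A polynomial vanishes on a linear subspace exactly when all its homogeneous parts do. We may thus assume that $F$ is homogeneous of degree $d\le D$. The case $d=0$ is trivial. Otherwise, let $B$ be the symmetric $d$-linear form with $F(c)=B(c,\dots,c)$. By polarization, $F$ vanishes on $L_S$ exactly when $B(G_{j_1},\dots,G_{j_d})=0$ for all $j_1,\dots,j_d\in S$.

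Choose $j_1,\dots,j_d\in U$ for which this value is nonzero. We try to move the indices into $K$ one at a time while keeping the value nonzero. At stage $p$, define $u$ by

$$u_j=B(G_{j_1},\dots,G_{j_{p-1}},G_j,G_{j_{p+1}},\dots,G_{j_d}),\qquad j\in V.$$

Then $u=G^{\mathsf T}a$ for some $a$, and $u_{j_p}\ne0$. Scan the nodes $j\in U$ with $u_j\ne0$, reusing earlier outcomes, until a member of $K$ is found. Replace $j_p$ by that member.

If all $d$ stages succeed, then $F$ does not vanish on $L_K$. If a stage fails, then its vector $u$ is a certificate, because $K\subseteq U$. Since $R$ is closed and $u_{j_p}\neq0$, this vector has at least $w$ nonzero entries in $U$. All of these nodes have been examined. Each earlier stage found at most one new member of $K$. Thus fewer than $D$ of the first $w$ distinct nodes examined lie in $K$. By (4), this has probability at most $\beta$.

*Step 4: The algorithm follows a predictable path.* Consider the path in the decision tree on which a test passes exactly when its polynomial vanishes on $L_U$. This path depends only on $R$. Since $L_K\subseteq L_U$, the algorithm can leave it only through an event bounded in Step 3. It does so with probability at most $Q\beta$.

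Let $\hat K_R$ be the estimate at the end of the path. If $K=\hat K_R$ and $K$ is $w$-blocked, then Step 1 shows that the fixed set $U\setminus\hat K_R$ has at least $w$ elements, none of them in $K$. By (4), this has probability at most $(1-\alpha)^w\le\beta$. Averaging over $R$ completes the proof. ∎

## IV. Asymptotic Analysis Above the Genie Threshold

### A. Notation and Setup

Let $\alpha>\alpha_G$, and let $C^*=N(K^*)$ be the set of *core checks*. Each core check has at least two edges to $K^*$.

Put $A_0=C^*$. Form $A_{p+1}$ by adding to $A_p$ every check node $i$ that has an edge to some $j\in K$ whose other $l-1$ edges all end in $A_p$. For a fixed integer $h$, define the set of *hidden zeros*

$$Z=\{j\in V\setminus K:\ N(j)\subseteq A_h\}.$$

We will show that $Z$ blocks $K$. The numbers for $(3,6)$ graphs indicate why. Just above $\alpha_G$, there are about $0.20n$ core nodes and $0.25n$ core checks, so a decoder that knew the support would have equations to spare. But for large $h$ there are also about $0.27n$ hidden zeros, which the decoder must treat as unknowns. The next theorem shows that unknowns outnumber equations on every large set of core checks.

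**Theorem 3.** *Let $l\ge3$ and $r\ge2l$. There is $\alpha_1>\alpha_G$ with the following property. For every $\alpha\in(\alpha_G,\alpha_1)$, one can choose $h$ and $\delta,\eta>0$ so that whp $|Z|\ge\eta n$ and every $T\subseteq C^*$ satisfies*

$$|N(T)\cap K^*|\ge|T|\qquad\text{if }|T|\le\delta n,\tag{5}$$

$$|N(T)\cap(K^*\cup Z)|\ge|T|+\eta n\qquad\text{if }|T|>\delta n.\tag{6}$$

The proof is given in Appendices I–IV. To pass from the graph to the matrix, we need the following lemma.

**Lemma 1.** *Assume (P). If $a\ne0$ has support $T$, then $G^{\mathsf T}a$ vanishes at fewer than $|T|$ nodes of $N(T)$.*

*Proof.* Let $S$ be the set of these nodes, and restrict the graph and the matrix to the rows in $T$. If $S$ can be matched into $T$, then its columns are independent by (P). They are orthogonal to $a$, so $|S|<|T|$.

Otherwise, Hall's theorem gives a minimal set $S'\subseteq S$ whose neighborhood $T'\subseteq T$ has fewer than $|S'|$ elements. The set $T'$ is nonempty. By minimality, $S'$ with one element removed can be matched onto $T'$. The corresponding square submatrix is nonsingular, and its columns have no other nonzero entries in $T$. Hence $a$ vanishes on $T'$, a contradiction. ∎

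### B. Proof of the Lower Bound

*Proof of Theorem 1(ii).* First let $\alpha\in(\alpha_G,\alpha_1)$, and assume (P) and the conclusions of Theorem 3.

For each $i\in A_h\setminus A_0$, choose a node $j(i)\in K$ that caused $i$ to be added. All neighbors of $j(i)$ lie in $A_h$, and $i$ was added strictly later than the others. The nodes $j(i)$ are therefore distinct. They lie outside $K^*$, because $i\notin C^*$.

Let $u=G^{\mathsf T}a$ be a certificate, and let $T^*$ be the set of core checks at which $a$ is nonzero.

*Case 1: $T^*=\emptyset$.* Suppose that $a$ vanishes on $A_p$, where $p<h$, and let $i\in A_{p+1}\setminus A_p$. Then $0=u_{j(i)}=a_iG_{i,j(i)}$, so $a_i=0$. By induction, $a$ vanishes on $A_h$. Hence $u$ vanishes on $Z$.

*Case 2: $T^*\ne\emptyset$.* The vector $u$ vanishes on $K^*$, and all neighbors of $K^*$ are core checks. So the rows in $T^*$, restricted to $K^*$, are dependent. By (P) and Hall's theorem, some subset of $T^*$ has fewer neighbors in $K^*$ than elements. Now (5) gives $|T^*|>\delta n$.

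Let $a'$ agree with $a$ on $A_h$ and be zero elsewhere. Let $T$ be its support, and put

$$W=K^*\cup Z\cup\{j(i):i\in T\setminus T^*\}.$$

Applying (6) to $T^*$ gives

$$|N(T)\cap W|\ge|T^*|+\eta n+|T\setminus T^*|=|T|+\eta n.$$

By Lemma 1, $G^{\mathsf T}a'$ has more than $\eta n$ nonzero entries in $W$. It agrees with $u$ on $W$, because $N(W)\subseteq A_h$. Since $u$ vanishes on $K$, all these entries lie in $Z$.

Thus whp every certificate either vanishes on $Z$ or has at least $\eta n$ nonzero entries there.

Now let $\alpha>\alpha_G$ be arbitrary, and choose $\alpha_0$ with $\alpha_G<\alpha_0<\min(\alpha,\alpha_1)$. Draw a support $K_0$ of density $\alpha_0$, and let $Z$ be its set of hidden zeros. Obtain $K$ by adding each other node independently with probability $(\alpha-\alpha_0)/(1-\alpha_0)<1$. Whp $Z\setminus K$ still has linear size. Every certificate for $K$ is a certificate for $K_0$, and its nonzero entries avoid $K$. So $Z\setminus K$ shows that $K$ is whp $w$-blocked, where $w=\lfloor\eta'n\rfloor$ for some constant $\eta'>0$.

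For $D\le\alpha w/2$, the Chernoff bound gives $\Pr[\mathrm{Bin}(w,\alpha)<D]\le e^{-\alpha w/8}$. Apply Theorem 2 for each $G$ and average. The success probability is at most

$$o(1)+(Q+1)e^{-\alpha w/8},$$

where the first term does not depend on the algorithm. The claim follows with $\epsilon=\alpha\eta'/10$. ∎

## V. Recovery Algorithms

### A. Linear Time Below the Genie Threshold

The following argument is a version, for real signals, of the list decoding idea in [5], [6].

*Proof of Theorem 1(i).* Fix an integer $\ell$. For each variable node $j$, let $I_j$ be the set of check nodes within distance $2\ell$. For each $S\subseteq N(I_j)\setminus\{j\}$, look for a combination of the rows in $I_j$ that vanishes on $S$ but not at $j$. If there is one, test whether the same combination of the measurements is zero. If any of these tests passes, declare $v_j=0$. The declaration is almost surely correct, and the work per node is bounded.

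Suppose that $j\notin K$ and that the Genie, given $K\cup\{j\}$ as the support, would recover $j$ within $\ell$ iterations. Its formula for $v_j$ is a combination of rows in $I_j$ that equals 1 at $j$ and vanishes on $K$. Hence the test for $S=K\cap N(I_j)$ exists and passes.

Let $Z'$ be the set of zeros left undeclared. Since $y=0$ below $\alpha_G$, Fact 2(a) gives $|Z'|\le\epsilon_\ell n$ whp, where $\epsilon_\ell\to0$ as $\ell\to\infty$.

The decoder knows the set $K\cup Z'$ and runs the Genie on it. Choose $\ell_0$ so that the Genie on $K$ whp leaves at most $\delta_0n/2$ nodes after $\ell_0$ iterations. Adding $Z'$ affects only nodes within distance $2\ell_0$ of $Z'$. For large $\ell$, there are at most $\delta_0n/2$ of these. The final stopping set then has at most $\delta_0n$ elements, and is empty by Fact 2(c). Thus $v$ is recovered in $O(n)$ operations. ∎

### B. Exhaustive Search Below the MAP Threshold

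*Proof of Theorem 1(iii).* Choose $\alpha'\in(\alpha,\alpha_M)$. Draw a set $K'$ of density $\alpha'$, and obtain $K$ by keeping each of its elements with probability $\alpha/\alpha'$. Whp the unweighted columns in $K'$ have nullity $\nu=o(n)$ over $\mathbb F_2$.

Each set $K'\cup\{j\}$ supports at most $2^{\nu+1}$ binary kernel vectors. The support of a nonzero kernel vector is a stopping set, so whp each has more than $\delta_0n$ elements. Given these events, the probability that some set $K\cup\{j\}$ supports a nonzero kernel vector is at most

$$n\,2^{\nu+1}(\alpha/\alpha')^{\delta_0n-1}=o(1).$$

Independent binary columns can be matched into $C$. By (P), the columns of $G$ in $K\cup\{j\}$ are therefore whp independent for every $j$. This means that $K=\{j:G_j\in L_K\}$.

The decoder checks whether $c\in L_S$ for every $S\subseteq V$, using at most $m$ linear tests each time. Almost surely $L_K$ is the smallest of the spaces that contain $c$, and it determines $K$. ∎

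### C. A Short Note on Large Compression Ratios

**Theorem 4.** *Over $(99,100)$ graphs, $\alpha_G<0.074$. Nevertheless, a polynomial-time VB algorithm with $m+n$ linear tests succeeds whp at $\alpha=0.08$.*

*Proof.* We have $\alpha_G\le\psi(0.065)<0.074$. The algorithm tests every measurement against zero and discards the neighbors of those that pass. By Fact 2(a), the discarded fraction tends to

$$0.92\left(1-(1-0.92^{99})^{99}\right)>0.023.$$

It then solves for the remaining elements by Gaussian elimination and tests each against zero. By (P) and Hall's theorem, it suffices to show that whp $|N(S)|\ge|S|$ for every $S\subseteq V$ with $|S|\le0.98n$.

A minimal set violating this inequality is a stopping set. By Fact 2(c), we need only consider $|S|=sn$ with $\delta_0\le s\le0.98$. Let $H$ be the binary entropy in nats. The expected number of violating sets of this size is at most

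$$\binom n{sn}\binom m{sn}\binom{100sn}{99sn}\Big/\binom{99n}{99sn}\le\exp\big(n[100sH(0.01)-97H(s)]+o(n)\big).$$

Here $100H(0.01)<5.61$, while $H(s)/s\ge H(0.98)/0.98>0.1$. The bound is therefore exponentially small, uniformly in $s$. ∎

So Theorem 1(ii) is false without a condition on the degrees. We do not claim that $d_c\ge2d_v$ is the weakest such condition.

## Appendix I. Distribution of the Core and the Hidden Zeros

Throughout the appendices we work in the configuration model.

**Lemma 2.** *Fix $\alpha>\alpha_G$ and $h$. There is a number $\tilde y\ge y(1-\lambda^{h+1})$ such that, with $z=(1-\alpha)\tilde y^{\,l-1}$, the following limits hold in probability. First, $|Z|/n\to z\tilde y$. Second, for $p\ge2$ and $q\ge0$ with $p+q\le r$, the fraction of check nodes with $p$ edges to $K^*$ and $q$ edges to $Z$ tends to*

$$\frac{r!}{p!\,q!\,(r-p-q)!}\,x^pz^q(1-x-z)^{r-p-q}.\tag{7}$$

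*Proof.* Let $K_\ell\supseteq K^*$ be the set left after $\ell$ iterations of the Genie. By Fact 2(a) and (b), whp $|K_\ell\setminus K^*|\le\epsilon_\ell n$, where $\epsilon_\ell\to0$.

The properties being counted depend only on the graph, $K$ and $K^*$ within a distance determined by $h$. Replacing $K^*$ by $K_\ell$ changes the counts by $O(\epsilon_\ell n)$, with a constant independent of $\ell$, and makes Fact 2(a) applicable. Letting $n\to\infty$ and then $\ell\to\infty$ shows that we may compute on the infinite tree.

Root the tree at a zero variable node. Neither the Genie nor the construction of $A_h$ passes through a zero node. The events that the neighbors of the root lie in $A_h$ thus depend on separate subtrees and are independent. Let $\tilde y$ be their common probability. This gives the first limit.

A check node is a core check exactly when it receives at least two erasures. Its core neighbors are then the senders of those erasures. Independently for each neighbor, there are three exclusive possibilities:

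- it sends an erasure, with probability $x$;
- it is zero and its other check nodes lie in $A_h$, with probability $z$;
- neither holds.

At a core check, the neighbors of the second kind are exactly those in $Z$. This gives (7).

It remains to bound $\tilde y$. A neighbor $i$ of the root sends an erasure upward with probability $y$. Condition on this event. With probability $1-\rho(x)$, at least two children of $i$ send erasures, and then $i\in A_0$.

Otherwise exactly one child does. That child lies in $K$, and the $l-1$ check nodes below it all send erasures upward. Call these the offspring of $i$. If they all lie in $A_p$, then $i\in A_{p+1}$.

Repeating this construction gives a branching process with mean offspring number $\lambda$. If generation $h+1$ is empty, then $i\in A_h$. This fails with probability at most $\lambda^{h+1}$. ∎

Let $E=l|K^*|$ be the number of core edges. Let $E_2$ be the number of them at check nodes with exactly two core edges. Fact 2(b) and (7) give

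$$\frac En\to lxy,\qquad\frac{E_2}E\to\rho(x),\qquad\frac{|C^*|}n\to\gamma:=\frac lr\Pr[\mathrm{Bin}(r,x)\ge2].\tag{8}$$

From now on we condition on $K$, $K^*$, $Z$, the edges at all variable nodes outside $K^*\cup Z$, and the two sets of check sockets joined to $K^*$ and to $Z$. Two bijections remain unexposed, one for the sockets of $K^*$ and one for those of $Z$. They are *uniform and independent*.

To see this, change either bijection arbitrarily. The set $K^*$ remains a stopping set. The Genie removes $K\setminus K^*$ by the same steps as before, since these use only check nodes outside $C^*$. Hence $K^*$ and all the sets $A_p$ are unchanged. The edges of $Z$ still end in $A_h$, so $Z$ is unchanged too. Thus every pair of bijections is consistent with the conditioning, and all pairs are equally likely.

## Appendix II. Expansion of Small Sets

We prove (5), for any $\alpha>\alpha_G$, by the standard method of counting subgraphs with more edges than nodes.

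Let $T$ be a minimal set violating (5), and consider the subgraph formed by all core edges at $T$. By minimality, it is connected and each of its variable nodes has degree at least 2. Its check nodes also have degree at least 2. It has at least $2|T|$ edges and at most $2|T|-1$ nodes. So its number of edges exceeds its number of nodes by some $s$ with $1\le s\le r\delta n$.

Let $k$ be the number of its nodes of degree at least 3. The degrees minus 2 sum to $2s$, so $1\le k\le2s$. The subgraph splits into $k+s$ paths whose ends are among these $k$ nodes. Every inner check node of a path has exactly two core edges.

Put $E'=E-r\delta n$. A specified set of $e\le r\delta n$ edges is present with probability at most $(E')^{-e}$. Consider a path between two given sockets, with $p$ inner variable nodes and $q$ inner check nodes. Summed over the choices of these nodes and their sockets, its contribution is at most

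$$\frac{((l-1)E)^p\,E_2^{\,q}}{(E')^{p+q+1}}.$$

Here $|p-q|\le1$. By (3) and (8), the ratio $(l-1)EE_2/(E')^2$ is at most a constant less than 1 when $\delta$ is small. The sum over $p$ and $q$ is therefore at most $\kappa_1/n$, with $\kappa_1$ independent of small $\delta$.

The $k$ nodes and the sockets they use can be chosen in at most $(2^{r+1}n)^k/k!$ ways. These $2(k+s)\le6s$ sockets can be paired into path ends in at most $(6s)^{k+s}$ ways. For a given $s$, the expected number of such subgraphs is thus at most

$$\sum_{k\le2s}\frac{(2^{r+1}n)^k}{k!}\left(\frac{6s\kappa_1}n\right)^{k+s}\le\left(\frac{6s\kappa_1}n\right)^{s}\exp\left(6\cdot2^{r+1}\kappa_1s\right)=\left(\frac{\kappa_2s}n\right)^s,$$

where $\kappa_2$ is a constant. Choose $\delta$ so that $\kappa_2r\delta\le1/2$. The sum over $1\le s\le r\delta n$ is then $O(1/n)$, which proves (5). ∎

## Appendix III. Expansion of Large Sets

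We prove (6). We first match many core checks to hidden zeros. We then show that the remaining core checks are few enough to expand inside the core. Put

$$b=\frac{lxy}{2(l-1)},\qquad t_0=(1-\alpha)y^{l-1}-\frac{\gamma-b}y.$$

**Lemma 3.** *Let $l\ge3$ and $r\ge2l$. At $\alpha=\alpha_G$ and $x=x_G$, we have $t_0>0$ and*

$$(1-t_0)^{r-2}\gamma<b<\gamma.$$

This lemma is proved in Appendix IV. It is the only place where $r\ge2l$ is used.

By continuity, its inequalities hold on an interval $(\alpha_G,\alpha_1)$. Fix $\alpha$ in this interval. By Lemma 2 and (3), we can take $h$ large and $b'<b$ close to $b$ so that

$$t:=z-\frac{\gamma-b'}{\tilde y}>0,\qquad(1-t)^{r-2}\gamma<b'.\tag{9}$$

Here we used that $t$ increases with $\tilde y$.

### A. Matching Core Checks to Hidden Zeros

Process the core checks in a fixed order. At each one, expose its edges to $Z$ one at a time. As soon as an edge reaches an unmatched node, match the two and move on. Stop when $\lceil(\gamma-b')n\rceil$ pairs have been formed.

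An unmatched node of $Z$ has no exposed edges. Before the procedure stops, each exposure therefore succeeds with conditional probability at least

$$1-\frac{(\gamma-b')n}{|Z|}=\frac tz+o(1).$$

So a processed check node with $q$ edges to $Z$ stays unmatched with conditional probability at most $(1-t/z)^q+o(1)$. The number of processed but unmatched nodes is dominated by a sum of independent indicators with these means.

By (7), the sum of the means is $(\pi+o(1))m$, where $\pi$ has the following description. Give $r$ sockets independent labels: "core" with probability $x$, "success" with probability $t$, and "other" otherwise. Then $\pi$ is the probability of at least two core labels and no success.

Condition on the positions of the first two core labels. Each of the other $r-2$ sockets is then independently a success with probability $t$ or $t/(1-x)$. Hence

$$\frac lr\,\pi\le(1-t)^{r-2}\gamma.$$

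By (9) and the Chernoff bound, there is $b''<b'$ such that whp at most $b''n$ processed nodes stay unmatched. If the procedure never stopped, it would form at least $(\gamma-b''-o(1))n$ pairs, which is impossible. So whp it stops, and the set $Y$ of all unmatched core checks has size $(b'+o(1))n$. By (8) and the definition of $b$, there is a constant $\theta<1$ such that

$$2(l-1)|Y|\le\theta E.\tag{10}$$

We condition on the matching. The core bijection has not been examined and remains uniform.

### B. The Unmatched Core Checks

Mark two core sockets at each node of $Y$. Regard that node as an edge between the two variable nodes reached by its marked sockets. This defines a multigraph $\Gamma$ on $K^*$ with edge set $Y$.

A *trail* is a walk with distinct edges. Its first edge and direction can be chosen in $2|Y|$ ways. At its $p$th junction there are $2(|Y|-p)$ choices for the next marked socket. Each reaches the required variable node with conditional probability at most $(l-1)/(E-2p+1)$. By (10),

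$$\frac{2(|Y|-p)(l-1)}{E-2p+1}\le\theta.$$

So the expected number of trails of length $k$ is at most $2|Y|\theta^{k-1}$.

A trail closes up with conditional probability at most $(l-1)/(E-2|Y|)=O(1/n)$. The expected number of cycles is therefore bounded, and whp $\Gamma$ has at most $\log n$ cycles.

Any two edges of a component are the first and last edges of a trail. Hence the expected sum of the squared edge counts of the components is at most $\kappa_3n$, for a constant $\kappa_3$.

For fixed $M$, let $X_M$ be the number of edges in components with more than $M$ edges. Its mean is at most $\kappa_3n/M$. Swapping two values of the core bijection changes $X_M$ by $O(M)$. Azuma's inequality therefore gives $X_M\le2\kappa_3n/M$ whp. Choose $M$ so that this bound is at most $\delta n/(2l)$.

### C. Completion of the Proof

Let $T\subseteq C^*$ have $|T|>\delta n$, and put $T_Y=T\cap Y$. The matching gives

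$$|N(T)\cap Z|\ge|T|-|T_Y|.\tag{11}$$

Suppose first that $|T_Y|\le|T|/l$. Every core check has at least two core edges, and every variable node has degree $l$. Thus

$$|N(T)\cap K^*|\ge\frac{2|T|}l\ge|T_Y|+\frac{\delta n}l.$$

Otherwise $|T_Y|>\delta n/l$. At least $\delta n/(2l)$ edges of $T_Y$ then lie in components of $\Gamma$ with at most $M$ edges. The subgraph formed by $T_Y$ therefore has at least $\delta n/(2lM)$ components. Deleting at most $\log n$ edges turns it into a forest with the same components. Counting its nodes gives

$$|N(T)\cap K^*|\ge|T_Y|+\frac{\delta n}{2lM}-\log n.$$

In both cases, adding (11) proves (6) for every $\eta\le\delta/(3lM)$. By Lemma 2, we can also choose $\eta$ so that $|Z|\ge\eta n$ whp. Together with Appendix II, this proves Theorem 3. ∎

## Appendix IV. Details of the Degree Condition

*Proof of Lemma 3.* Put $d=l-1\ge2$, so that $r-2\ge2d$. Equation (2) reads

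$$d(r-1)x(1-x)^{r-2}=y.\tag{12}$$

*The ratio $\gamma/b$.* For $2\le p\le r$, let $\rho_p=\binom{r-1}{p-1}x^{p-1}(1-x)^{r-p}/y$. These numbers sum to 1, and $\rho_2=1/d$. Also $\gamma=lxy\sum_p\rho_p/p$. Hence

$$1<\frac\gamma b=2d\sum_p\frac{\rho_p}p\le1+\frac23(d-1)=\frac{2d+1}3.$$

It therefore suffices to prove that $t_0>0$ and

$$(1-t_0)^{2d}<\frac3{2d+1}.\tag{13}$$

*A lower bound on $t_0$.* By (12), $\Pr[\mathrm{Bin}(r,x)\ge2]=y-(1-x)y/d$. Since $l/r\le1/2$, we get $\gamma/y\le(d-1+x)/(2d)$. Using $\alpha y^d=x$ and $b/y=(d+1)x/(2d)$, we obtain

$$t_0\ge y^d-\frac x2-\frac12+\frac1{2d}.\tag{14}$$

*An upper bound on $x$.* We claim that $x<0.27$. Since $\rho$ is decreasing, this is equivalent to $d\rho(0.27)<1$. As $d\le(r-2)/2$, it is enough that

$$0.73^{r-2}\,[\,0.135(r-1)(r-2)+0.73\,]<1.$$

For $r=6,7,8$, the left side is less than $0.975$, $0.991$ and $0.969$, respectively. For $r\ge8$, increasing $r$ by one multiplies it by at most $0.73r/(r-2)<1$. This proves the claim, and (14) becomes

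$$t_0\ge y^d-0.635+\frac1{2d}.\tag{15}$$

*A lower bound on $y$.* Let $\mu=-\ln(1-y)$. Then $\mu=-(r-1)\ln(1-x)\le(r-1)x/(1-x)$. By (12), $y\ge d\mu(1-y)$, or equivalently

$$\frac{e^\mu-1}\mu\ge d.\tag{16}$$

The left side increases with $\mu$. For $d\le4$, inequalities (15) and (16) give the bounds in Table I, and each row proves (13).

**Table I.** Bounds for small variable degrees.

| $d$ | $\mu>$ | $y^d>$ | $t_0>$ | $(1-t_0)^{2d}<$ | $3/(2d+1)$ |
|---|---|---|---|---|---|
| 2 | 1.25 | 0.509 | 0.124 | 0.589 | $3/5$ |
| 3 | 1.90 | 0.615 | 0.140 | 0.405 | $3/7$ |
| 4 | 2.30 | 0.655 | 0.140 | 0.300 | $1/3$ |

For $d\ge5$, inequality (16) gives $\mu>2.65$. Also $-d\ln y\le d(1-y)/y\le1/\mu$. Hence $y^d>e^{-1/2.65}>0.685$, and (15) gives $t_0>0.05+1/(2d)$. Therefore

$$(2d+1)(1-t_0)^{2d}\le(2d+1)e^{-1-d/10}\le20e^{-1.95}<3,$$

because the middle expression is largest at $d=9.5$. This proves (13) in all cases. ∎
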